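# Long-Term Effect Estimation with Randomized Stopping: Exact Limits under Bounded Surrogacy Violations

Claude

*Autonomous unpublished manuscript*

An analyst who forecasts a long-term treatment effect from a short experiment and a long historical sample must decide when to stop the experiment. We solve a minimax version of this problem. The historical distribution is known, and the experiment reveals its own distribution up to the current date. The violation of surrogacy at the initial date has Euclidean size at most $\kappa$.

Let $v_t$ be the outcome variance that is unexplained at date $t$ and still exposed to the treatment. Any procedure with worst-case mean squared error at most $\varepsilon^2$ stops by date $t$ with probability at most $\varepsilon^2/(\kappa^2v_t)$ when the treatment has no effect. This bound holds in linear Gaussian models, and in discrete models when $\kappa$ is small. One procedure attains it at all dates simultaneously. It stops at a random date and extrapolates the surrogate index linearly to $v_t=0$. Errors are averaged over this random date.

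We also determine how much is lost by reporting the index without extrapolation. The worst-case factor is exactly 4 for a fixed outcome. For an outcome $h$ periods after the stopping date, it is the square of Landau's constant, asymptotically $(\log h)^2/\pi^2$.

*Key words:* surrogate index; experiment duration; minimax lower bounds; randomized design; causal structure learning

## 1. Introduction

An agency that tests a food subsidy wants to know whether diets will still be better three years later. Every additional quarter of follow-up improves its forecast and postpones its decision. A firm that runs many product experiments meets the same trade-off repeatedly.

Athey et al. (2019) shorten the wait with a surrogate index. They use historical data to predict the outcome from short-term variables, and then measure the effect of the treatment on this prediction. Kaynar and Mitrofanov (henceforth KM) learn a causal graph from the two samples, select surrogates from it, and obtain a closed-form expression for the long-term effect. Both methods are exact only if the variables recorded so far account for the whole effect. KM close by asking at what time the short-term data become sufficient for a long-term forecast.

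Existing work responds to imperfect surrogates in two ways. The first brings in further information, such as proxies for confounders (Hung and Chen 2026), an instrument (Liu and Ghassami 2026), or other experiments (Hartog et al. 2026). The second bounds the bias at a given date (Athey et al. 2019). The second approach suggests a natural answer to KM's question: wait until the bias bound is small enough, and then report the index.

We show that this answer can be improved, and we find exactly by how much. The bias bound is sharp at each date, but different treatments attain it at different dates. A random stopping date exploits this difference. It gives the same worst-case mean squared error, never runs longer, and can be much shorter on average.

### 1.1. Contributions

Our results use the population-level setting and the bound on surrogacy violations described in §3.

- *The earliest possible stopping distribution.* We bound the probability that any procedure, including an adaptive one, stops by each date. An explicit procedure meets all of these bounds at once (§4). The lower bound covers linear Gaussian models, and discrete models with small violations.
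- *A limit on causal structure learning.* For almost every Gaussian historical distribution, the lower bound persists under the Gaussian versions of all of KM's assumptions, imposed on the full list of short-term variables. A learned graph therefore cannot justify earlier stopping (§4).
- *The exact risk for moving outcomes.* When the outcome of interest depends on the stopping date, we express the minimax risk of every stopping distribution as a largest eigenvalue (§5).
- *The exact cost of the surrogate index.* The index agrees with KM's formula whenever their assumptions hold. Once violations are allowed, its risk exceeds the optimum by a factor of at most 4 for a fixed outcome. For a moving outcome with a bounded lead, the factor is at most a squared Landau constant. Gaussian examples show that both constants are sharp (§5).

We begin with background in §2. A numerical illustration appears in §6, limitations in §7, and all proofs in the Appendix.

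## 2. Surrogate Indices and Worst-Case Prediction

### 2.1. The Surrogate Index

Let $W$ be a randomized treatment, $Y$ the long-term outcome, and $\mathbf V_t$ the variables recorded through date $t$. Let $Q$ be the historical distribution. The *index estimate* $m_t$ is the effect of $W$ on $E_Q[Y\mid\mathbf V_t]$.

Suppose KM's assumptions hold for $(W,\mathbf V_t,Y)$. Then $Y$ has no children and is not adjacent to $W$, so $Y$ and $W$ are independent given $\mathbf V_t$. Comparability of the samples then makes $m_t$ equal to the true effect, and hence to the value given by their Proposition 3.

### 2.2. Worst-Case Prediction

We use two classical results. Matrix norms are operator norms.

**Theorem 1 (Arveson 1975).** *Let $A=(A_{tr})$ be a finite real block matrix whose blocks may have any sizes. Over block matrices $M$ with $M_{tr}=0$ for $r>t$,*
$$\min_M\|A-M\|=\max_s\big\|(A_{tr})_{t\le s<r}\big\|.$$

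**Theorem 2 (Landau 1913).** *Let $f(z)=\sum_j a_jz^j$ be analytic with $|f|\le1$ on the unit disc. For $h\ge1$,*
$$|a_0+\dots+a_{h-1}|\le G_h:=\sum_{j=0}^{h-1}\binom{2j}{j}^2 16^{-j}.$$
*For each $h$, some such $f$ with real coefficients has $a_0+\dots+a_{h-1}=G_h$. Moreover, $G_h\sim(\log h)/\pi$.*

Problems of the form in Theorem 1 are central to $H^\infty$ estimation (Hassibi et al. 1999). The idea that a random prediction time can defeat worst-case data comes from selective prediction (Drucker 2013, Qiao and Valiant 2019).

The closest frameworks are those of Chen et al. (2020) and Brown-Cohen (2021). They take a random sampling scheme as given and numerically approximate the best estimator that is linear in the observed values. Brown-Cohen also treats Euclidean constraints. For nested samples under a Euclidean constraint, we obtain the minimax risk over all estimators in closed form, and we optimize the sampling scheme as well.

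## 3. Problem Setup

A block of variables $\mathbf X_t$ is recorded at each date $t=0,\dots,H$. Write $\mathbf V_t=(\mathbf X_0,\dots,\mathbf X_t)$ and $\mathbf V=\mathbf V_H$. Date 0 is the first date at which stopping is considered, so $\mathbf X_0$ may contain post-treatment variables.

The historical sample reveals the distribution $Q$ of $\mathbf V$. By date $t$, the experiment reveals the distribution of $(W,\mathbf V_t)$. The distribution of $W$ is fixed by design.

Let $\mathcal H$ be a finite-dimensional space of $Q$-centered functions of $\mathbf V$, specified below, with inner product $\langle f,g\rangle=E_Q[fg]$. The maps $\Pi_tf=E_Q[f\mid\mathbf V_t]$ are nested orthogonal projections on $\mathcal H$. The centered outcome $Y$ belongs to $\mathcal H$, and $\tau$ denotes the effect of a unit increase in $W$ on its mean.

### 3.1. Assumptions Linking the Two Samples

**Assumption 1 (Data-Generating Model).** *The treatment is randomized, and one of the following models holds. Each defines a contrast $\omega\in\mathcal H$.*

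1. *Gaussian, untreated history.* The distribution $Q$ comes from a linear structural model on a time-ordered DAG. Its errors are $\sigma_j\xi_j$, with $\sigma_j>0$ and independent standard normal $\xi_j$. In the experiment, a binary or standard normal $W$ adds $\gamma_jW$ to equation $j$. The space $\mathcal H$ consists of linear functions, and $\omega=\sum_j(\gamma_j/\sigma_j)\xi_j$.
2. *Gaussian, unrecorded treatment.* Both samples come from one nondegenerate linear Gaussian model with standard normal $W$, which the historical sample omits. The space $\mathcal H$ consists of linear functions, and $\omega=E[W\mid\mathbf V]$.
3. *Discrete.* The distribution $Q$ has finite support, $W$ is binary, and a known share $\alpha\in[0,1]$ of historical units was treated. Arm $w$ has distribution $(1+(w-\alpha)\omega)Q$. The space $\mathcal H$ consists of all centered functions.

**Lemma 1.** *Under Assumption 1, the effect of $W$ on any $f\in\mathcal H$ is $\langle\omega,f\rangle$. Given $Q$, the distribution of $(W,\mathbf V_t)$ and the vector $\Pi_t\omega$ determine each other.*

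**Assumption 2 (Bounded Violation).** *The contrast lies in a known subspace $\mathcal K\subseteq\mathcal H$ with $\Pi_t\mathcal K\subseteq\mathcal K$ for all $t$. For some $\kappa>0$, it satisfies $\|\omega-\Pi_0\omega\|\le\kappa$.*

In Model 1, $\|\omega-\Pi_0\omega\|^2$ is the sum of the squared standardized coefficients on edges from $W$ to variables recorded after date 0. The bound can also hold automatically. It does so with $\kappa=1$ in Model 2. It does so with $\kappa^2=1/(\alpha(1-\alpha))$ in Model 3 when $0<\alpha<1$, since $\omega$ is then centered and lies in $[-1/(1-\alpha),1/\alpha]$.

The subspace $\mathcal K$ records prior structural knowledge, and $\mathcal K=\mathcal H$ imposes none. When $Y=\mathbf X_H$, KM's exclusion of the edge $W\to Y$ corresponds to $\mathcal K=\Pi_{H-1}\mathcal H$.

Only the lower bounds need the next condition.

**Assumption 3 (Attainable Violations).** *Every $u\in\mathcal K$ with $\Pi_0u=0$ and $\|u\|<\kappa$ is the contrast of some experiment in the model.*

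This holds for every $\kappa$ in Model 1. It holds for $\kappa\le1$ in Model 2, because $W$ can be given the joint distribution of $u(\mathbf V)$ plus independent Gaussian noise. It holds in Model 3 when $\kappa^2$ is at most the smallest atom of $Q$, because then $|u|\le1$.

**Definition 1 (Procedure).** A *procedure* knows $Q$ and draws an independent random seed. At each date $t$, it observes $\Pi_t\omega$ and either continues or stops with a forecast $\hat\tau$. Its stopping date is $T\le H$. Its *risk* is $E(\hat\tau-\tau)^2$, averaged over the seed. Its *worst-case risk* is the supremum over experiments satisfying Assumptions 1 and 2.

A procedure can run any independence test on the available variables. Thus KM's COMB-PC algorithm, combined with any stopping rule, is a procedure. So is any finite-sample method, because the seed can simulate the samples.

## 4. Optimal Stopping for a Fixed Long-Term Outcome

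Let $y$ be the projection of $Y$ onto $\mathcal K$. This projection commutes with each $\Pi_t$, so $\tau=\langle\omega,y\rangle$ and $m_t=\langle\omega,\Pi_ty\rangle$. Define
$$v_t=\|y-\Pi_ty\|^2 .$$
When $\mathcal K=\mathcal H$, this is the residual variance of $Y$ given $\mathbf V_t$. Under KM's exclusion, it is that variance minus its value at date $H-1$.

The Cauchy–Schwarz inequality gives $(\tau-m_t)^2\le\kappa^2v_t$. For a target risk $\varepsilon^2>0$, put $c=\varepsilon^2/\kappa^2$. The fixed-date rule waits until the first date $t^*$ with $v_{t^*}\le c$. Algorithm 1 never waits beyond $t^*$. We read $c/0$ as $\infty$.

> **Algorithm 1: Randomized Stopping with Extrapolation**
>
> **Input:** $v_0,\dots,v_H$ and $c$. **Output:** $T$ and $\hat\tau_T$.
>
> 1. Draw $T$ with $P(T\le t)=\min\{1,c/v_t\}$.
> 2. Run the experiment through date $T$.
> 3. If $T=0$, return $m_0$. Otherwise return
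> $$\hat\tau_T=m_T+\frac{v_T}{v_{T-1}-v_T}\,(m_T-m_{T-1}).\tag{1}$$

A date with $v_t=v_{t-1}$ is never drawn, so (1) is well defined. The forecast extends the line through the last two points $(v_t,m_t)$ to $v=0$.

**Theorem 3 (Earliest Stopping).** *Suppose Assumptions 1 and 2 hold.*

*(i) Algorithm 1 has risk at most $c\|\omega-\Pi_0\omega\|^2\le\varepsilon^2$.*

*(ii) Under Assumption 3, every procedure with worst-case risk at most $\varepsilon^2$ satisfies, at $\omega=0$,*
$$P(T\le t)\le\min\{1,c/v_t\}\quad\text{for all }t.$$

*(iii) In Model 1, draw $T$ as in Step 1. Suppose deterministic forecasts achieve risk at most $c\|\omega-\Pi_0\omega\|^2$ for every $\omega\in\mathcal K$. Then they coincide with those of Algorithm 1 at every possible stopping date with $v_t\ge c$.*

**Corollary 3.1 (Minimal Duration).** *Under Assumptions 1–3, the smallest worst-case expected duration compatible with worst-case risk $\varepsilon^2$ is*
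$$\sum_{t<t^*}\Big(1-\frac{\varepsilon^2}{\kappa^2v_t}\Big).$$
*Without randomization, it is $t^*$.*

Part (i) gives zero error when there is no violation, so the algorithm keeps exact identification in that case.

**Remark 1.** The proof of (ii) gives two extensions. In Model 1, the bound holds at every $\omega$ with $\omega=\Pi_0\omega$. In Model 3, suppose the range of $Y$ has length at most one and $\mathcal K$ is $\mathcal H$ or $\Pi_{H-1}\mathcal H$. Then the bound at date $t$ needs only $\kappa^2\le v_t$ in place of Assumption 3.

**Remark 2.** When $\mathcal K=\mathcal H$, the multiplier in (1) is $(1-R_T^2)/(R_T^2-R_{T-1}^2)$, where $R_t^2$ is the explained share of outcome variance. This is the form of Oster's (2019) approximate correction for omitted variables, with equal selection and maximal $R^2$ equal to one. Her derivation assumes proportional selection, whereas here the formula is forced by optimality. The construction also resembles randomized truncation (Rhee and Glynn 2015), but it need not ever observe the outcome.

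One might hope that faithfulness excludes the experiments behind the lower bound. It does not.

**Proposition 1 (Faithful Experiments).** *Let $Y=\mathbf X_H$ be a single variable and let $\mathcal K=\Pi_{H-1}\mathcal H$. Consider Model 2 with $\kappa\le1$, or Model 1 with Gaussian $W$ and any fixed DAG. For almost every value of the parameters of $Q$, Theorem 3(ii) remains true if the risk bound is required only of experiments that are faithful to their causal DAG.*

In Model 2, the experiments used in the proof satisfy the Gaussian versions of KM's Assumptions 1–7 for $(W,\mathbf V_{H-1},Y)$.

Algorithm 1 also has a guarantee when both samples are finite. We compare it with $\tilde\tau$, the difference in mean outcomes that the same experiment would yield if it ran to date $H$.

**Proposition 2 (Finite Samples).** *Consider Model 1 with binary $W$ and $\mathcal K=\mathcal H$. Let $\mathbf V$ contain $p$ variables, $p_0$ of them at date 0. Take $N_E/2$ units per arm and an independent historical sample of size $N_O>p+2$. Run Algorithm 1 using the historical sample covariance matrix and the differences of arm means. With $b_k=(N_O-1)/(N_O-k-2)$,*
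$$E(\hat\tau_T-\tilde\tau)^2\le c\Big[b_p\Big(\|\omega\|^2+\frac{4p}{N_E}\Big)-b_{p_0}\Big(\|\Pi_0\omega\|^2+\frac{4p_0}{N_E}\Big)\Big].$$

As both samples grow, the right side tends to the bound in Theorem 3(i).

## 5. Moving Outcomes and the Cost of the Surrogate Index

The outcome of interest may depend on the decision date, as with sales $h$ periods after a review. We now require $T\le n$ for a deadline $n\le H$. A procedure that stops at $t$ must forecast the effect on a prespecified outcome $Y_t\in\mathcal H$, whose projection onto $\mathcal K$ is $y_t$.

For a distribution $\rho$ on $\{0,\dots,n\}$, define
$$\Lambda(\rho)=\max_{s\le n}\ \lambda_{\max}\Big[\sqrt{\rho_a\rho_b}\,\big\langle y_a-\Pi_sy_a,\ y_b-\Pi_sy_b\big\rangle\Big]_{a,b\le s}.$$
Equivalently,
$$\Lambda(\rho)=\max_{s\le n}\ \max\Big\{\sum_{t\le s}\rho_t\langle u,y_t\rangle^2:\ u\in\mathcal K,\ \Pi_su=0,\ \|u\|\le1\Big\}.\tag{2}$$

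**Theorem 4 (Exact Minimax Risk).** *Suppose Assumptions 1–3 hold. Among procedures whose stopping distribution at $\omega=0$ is $\rho$, the smallest worst-case risk is $\kappa^2\Lambda(\rho)$. It is attained by drawing $T\sim\rho$ in advance and using linear forecasts. The upper bound does not need Assumption 3.*

Adaptive stopping and nonlinear forecasts therefore give no worst-case gain. By (2), $\Lambda$ is convex, so the best design solves a convex program built from the historical distribution. For a fixed outcome, $\Lambda(\rho)=\max_sF_sv_s$, where $F_s=\rho_0+\dots+\rho_s$.

An *index procedure* may stop in any way, but it reports the unadjusted estimate $\langle\omega,\Pi_Ty_T\rangle$.

**Theorem 5 (Fixed Outcome).** *Under Assumptions 1 and 2, the index procedure with $T\sim\rho$ drawn in advance has worst-case risk at most $4\kappa^2\Lambda(\rho)$.*

*The constant 4 is sharp. Let $\ell=1+\frac12+\dots+\frac1H$. There is an instance of Model 1 in which Algorithm 1 has expected duration $H-\ell$ and worst-case risk at most $\kappa^2/H$. Among procedures whose expected duration never exceeds $H-\ell$ in this instance:*

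*(i) every index procedure has worst-case risk at least $\frac{4\ell}{4+\ell}\cdot\kappa^2/H$;*

*(ii) every nonrandomized procedure has worst-case risk at least $\ell\cdot\kappa^2/H$.*

Thus randomization can improve the risk by an unbounded factor, and extrapolation contributes a further factor of up to 4. For moving outcomes, the gain from adjusting the index grows with the lead.

**Theorem 6 (Moving Outcome).** *Suppose Assumptions 1 and 2 hold, $n+h\le H$, and each $Y_t$ is a function of $\mathbf V_{t+h}$. The index procedure with $T\sim\rho$ drawn in advance has worst-case risk at most $G_h^2\kappa^2\Lambda(\rho)$.*

*The constant $G_h^2$ is sharp. For all $n$ and $h\ge1$, there is an instance of Model 1 in which every index procedure has worst-case risk at least $G_h^2\frac{n+1}{n+h}$ times the minimax risk.*

## 6. Numerical Illustration

KM's case study observes one year after a subsidy ends and forecasts purchases over the following eight quarters. We borrow this calendar, so $H=8$, and use two hypothetical processes in Model 1 with $\mathcal K=\mathcal H$. The outcome is the average of the eight quarterly values.

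If the quarterly values are independent with equal variance, then $v_t\propto8-t$. If they follow a random walk, then $v_t\propto\sum_{k=1}^{8-t}k^2$. Table 1 evaluates Corollary 3.1 in both cases.

**Table 1.** Additional quarters of follow-up needed for the same worst-case risk.

| Best fixed date | Algorithm 1 (mean), independent quarters | Algorithm 1 (mean), random walk |
|---|---|---|
| 2 | 0.39 | 0.90 |
| 4 | 1.46 | 2.76 |
| 6 | 3.56 | 5.27 |

The saving is larger when the unexplained variance declines slowly.

## 7. Conclusion, Limitations, and Future Research

We have given an exact minimax answer to KM's timing question under a Euclidean bound on surrogacy violations. The answer depends on the historical data only through the variances $v_t$. We have also found the largest factor by which the surrogate index can be improved.

The results have three limitations. First, risk is averaged over the stopping date, which suits an organization that runs many experiments. The error conditional on an early stop can be much larger than $\varepsilon$, and for a particular treatment the fixed-date rule can be more accurate. Second, Assumption 1 rules out differences between the two samples other than the treatment. Third, in discrete models the upper bounds hold for all $\kappa$, but our lower bounds match them only for small $\kappa$.

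The exact limit for discrete models with large violations remains open, as does the exact finite-sample limit.

## References

William Arveson. Interpolation problems in nest algebras. *Journal of Functional Analysis*, 20(3):208–233, 1975.

Susan Athey, Raj Chetty, Guido W. Imbens, and Hyunseung Kang. The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER working paper, 2019.

Arlen Brown, Paul R. Halmos, and Allen L. Shields. Cesàro operators. *Acta Scientiarum Mathematicarum*, 26:125–137, 1965.

Jonah Brown-Cohen. Faster algorithms and constant lower bounds for the worst-case expected error. arXiv:2112.13832, 2021.

Justin Y. Chen, Gregory Valiant, and Paul Valiant. Worst-case analysis for randomly collected data. *Advances in Neural Information Processing Systems*, 33, 2020.

Andrew Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.

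Will Hartog, Lihua Lei, Mandar Rahurkar, Navdeep Sahni, and Yixin Tang. Many hands make light work: Long-term effect inference for the experiment reservoir. arXiv:2610.36352, 2026.

Babak Hassibi, Ali H. Sayed, and Thomas Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.

Ting-Chih Hung and Yu-Chang Chen. The proximal surrogate index: Long-term treatment effects under unobserved confounding. arXiv:2601.17712, 2026.

Nur Kaynar and Dmitry Mitrofanov. Long-term policy impact estimation with causal structure learning. Working paper.

Edmund Landau. Abschätzung der Koeffizientensumme einer Potenzreihe. *Archiv der Mathematik und Physik (3)*, 21:42–50, 250–255, 1913.

Jiapeng Liu and AmirEmad Ghassami. Causal inference for long-term effects from separate treatment and outcome data. arXiv:2612.00715, 2026.

Benjamin Muckenhoupt. Hardy's inequality with weights. *Studia Mathematica*, 44:31–38, 1972.

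Emily Oster. Unobservable selection and coefficient stability: Theory and evidence. *Journal of Business & Economic Statistics*, 37(2):187–204, 2019.

Mingda Qiao and Gregory Valiant. A theory of selective prediction. *Conference on Learning Theory*, 2019.

Chang-Han Rhee and Peter W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5):1026–1043, 2015.

Peter Spirtes, Clark Glymour, and Richard Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.

## Appendix

### A. Proofs

**Proof of Lemma 1.** In Model 1, view the $\xi_j$ as linear functions of $\mathbf V$. They form an orthonormal basis of $\mathcal H$, and the effect of $W$ on $\xi_j$ is $\gamma_j/\sigma_j=\langle\omega,\xi_j\rangle$. The equations through date $t$ involve only the coefficients appearing in $\Pi_t\omega$.

In Model 2, the effect on $f$ is $E[Wf]=\langle\omega,f\rangle$. The distribution of $(W,\mathbf V_t)$ is determined by $Q$ and $\operatorname{Cov}(W,\mathbf V_t)$, and hence by $\Pi_t\omega$.

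In Model 3, the two arms differ by $\omega Q$, so the effect on $f$ is $\langle\omega,f\rangle$. The distribution of $\mathbf V_t$ in arm $w$ has density $1+(w-\alpha)\Pi_t\omega$ with respect to $Q$.

Conversely, in every model the distribution of $(W,\mathbf V_t)$ gives the effect on each $f\in\Pi_t\mathcal H$. These effects determine $\Pi_t\omega$. □

The next lemma uses the setting of §5, which includes a fixed outcome by taking $n=H$ and $y_t=y$.

**Lemma 2.** *Let a procedure have stopping distribution $\rho$ at $\omega=0$. If $u$ and $-u$ are contrasts in $\mathcal K$ with $\Pi_su=0$, then its risk at one of them is at least $\sum_{t\le s}\rho_t\langle u,y_t\rangle^2$.*

**Proof of Lemma 2.** Fix the seed. Through date $s$, the procedure receives identical inputs under $0$, $u$, and $-u$. If it stops at $t\le s$, it reports the same number $a$ in all three cases. The targets under $\pm u$ are $\pm b$, where $b=\langle u,y_t\rangle$, and
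$$\tfrac12\big[(a-b)^2+(a+b)^2\big]\ge b^2 .$$
Averaging over the seed proves the claim. □

For a fixed outcome, write
$$d_t=v_{t-1}-v_t,\qquad \Delta_t=m_t-m_{t-1},\qquad g_t=\tau-m_t .$$
If $d_t=0$, then $\Delta_t=0$, and we set $\Delta_t^2/d_t=0$ and $\hat\tau_t=m_t$.

The vectors $(\Pi_t-\Pi_{t-1})y$ for $1\le t\le k$, together with $y-\Pi_ky$, are mutually orthogonal and orthogonal to $\Pi_0\mathcal H$. Their squared norms are $d_t$ and $v_k$. Their inner products with $\omega$ are $\Delta_t$ and $g_k$. Bessel's inequality gives
$$\sum_{t=1}^k\frac{\Delta_t^2}{d_t}+\frac{g_k^2}{v_k}\le\|\omega-\Pi_0\omega\|^2,\tag{3}$$
where the last term on the left is omitted if $v_k=0$.

**Proof of Theorem 3.** *Part (i).* Let $e_t=\tau-\hat\tau_t$. Then $e_0=g_0$, and $e_t=g_t-v_t\Delta_t/d_t$ when $d_t>0$. Since $g_{t-1}=g_t+\Delta_t$ and $v_{t-1}=v_t+d_t$, for $v_t,d_t>0$ we have
$$\frac{g_t^2}{v_t}+\frac{\Delta_t^2}{d_t}-\frac{g_{t-1}^2}{v_{t-1}}
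=\frac{(d_tg_t-v_t\Delta_t)^2}{d_tv_tv_{t-1}}
=\Big(\frac1{v_t}-\frac1{v_{t-1}}\Big)e_t^2 .$$
The outer expressions both vanish if $d_t=0$. Summing and using (3), we obtain, whenever $v_k>0$,
$$\frac{e_0^2}{v_0}+\sum_{t=1}^k\Big(\frac1{v_t}-\frac1{v_{t-1}}\Big)e_t^2
=\sum_{t=1}^k\frac{\Delta_t^2}{d_t}+\frac{g_k^2}{v_k}
\le\|\omega-\Pi_0\omega\|^2.\tag{4}$$
This identity is a discrete counterpart of the isometry associated with the Cesàro operator (Brown et al. 1965).

Algorithm 1 stops at date 0 with probability at most $c/v_0$. It stops at a date $1\le t\le t^*$ having $v_t>0$ with probability at most $c(1/v_t-1/v_{t-1})$. It never stops after $t^*$.

If $v_{t^*}>0$, multiply (4) by $c$ with $k=t^*$. If $v_{t^*}=0$, the forecast at $t^*$ is exact. In that case use $k=t^*-1$, or note that the risk is zero if $t^*=0$.

*Part (ii).* There is nothing to prove if $v_t=0$. Otherwise, take $0<\kappa'<\kappa$ and
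$$u=\kappa'\,(y-\Pi_ty)/\sqrt{v_t}.$$
By Assumption 3, $\pm u$ are contrasts, and they satisfy Assumption 2. Lemma 2 gives $\varepsilon^2\ge P(T\le t)\,\kappa'^2v_t$. Let $\kappa'\uparrow\kappa$.

For the first extension in Remark 1, the proof of Lemma 2 applies equally to $\omega\pm u$. For the second, $|y-\Pi_ty|\le1$, so $\kappa^2\le v_t$ gives $|u|\le1$, which makes $\pm u$ valid contrasts.

*Part (iii).* Let $\rho$ be the distribution in Step 1, and let $a_r$ denote the competing forecasts. Fix a date $t$ with $v_t\ge c$ and a history $\Pi_t\omega$. For $x\in\mathbb R$, consider
$$\omega_x=\Pi_t\omega+x\,(y-\Pi_ty)/v_t .$$
Its effect is $m_t+x$, and $a_0,\dots,a_t$ do not depend on $x$. The assumed risk bound implies
$$\sum_{r\le t}\rho_r(m_t+x-a_r)^2\le c\,\|\Pi_t\omega-\Pi_0\omega\|^2+\frac{c}{v_t}x^2\quad\text{for all }x.$$
Since $\sum_{r\le t}\rho_r=c/v_t$, the quadratic terms cancel. The linear term must therefore vanish, so
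$$\sum_{r\le t}\rho_ra_r=c\,m_t/v_t .$$
For $t=0$, this gives $a_0=m_0$. For $t\ge1$ with $\rho_t>0$, subtract the same equation at $t-1$. This gives $a_t=(v_{t-1}m_t-v_tm_{t-1})/d_t$, which is (1). □

**Proof of Corollary 3.1.** Apply Theorem 3(i) and (ii) to $ET=\sum_tP(T>t)$. For a nonrandomized procedure, $P(T\le t)$ is zero or one, so (ii) forces $T\ge t^*$ at $\omega=0$. The fixed-date rule attains $t^*$. □

**Proof of Proposition 1.** Fix $t\le H-2$, since $v_t=0$ otherwise. Start with the given DAG in Model 1, or with a complete time-ordered DAG on $\mathbf V$ in Model 2. Form $\mathcal G_t$ by adding edges from $W$ to all variables at dates $t+1,\dots,H-1$.

The pairs $(Q,u)$, where $u\in\mathcal K$ is a contrast with $\Pi_tu=0$, parametrize the linear Gaussian models on $\mathcal G_t$ with $\operatorname{Var}W=1$. In Model 1 this is immediate. In Model 2, both descriptions give exactly the nondegenerate Gaussian distributions in which $W$ is independent of $\mathbf V_t$, and is independent of $Y$ given $\mathbf V_{H-1}$. The change between covariances and structural parameters is smooth in both directions, so it preserves null sets.

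The parameters of a linear Gaussian DAG model that violate faithfulness form a Lebesgue null set (Spirtes et al. 2000, Theorem 3.2). Fixing the scale of $W$ does not affect this. By Fubini's theorem, for almost every $Q$, almost every such $u$ gives a faithful distribution. Replacing $W$ by $-W$ shows that $-u$ then does too.

Lemma 2 now gives $\varepsilon^2\ge P(T\le t)\langle u,y\rangle^2$ on a dense subset of $\{u\in\mathcal K:\Pi_tu=0,\ \|u\|<\kappa\}$. The supremum of $\langle u,y\rangle^2$ over this subset is $\kappa^2v_t$. Taking the union of the exceptional sets over the finitely many dates completes the proof. □

**Proof of Proposition 2.** Let $\Sigma$ be the covariance matrix of $Q$, and let $\delta$ be the vector of effects on $\mathbf V$. A subscript 0 denotes the date-0 block. By Lemma 1,
$$\|\omega\|^2=\delta^\top\Sigma^{-1}\delta,\qquad \|\Pi_0\omega\|^2=\delta_0^\top\Sigma_0^{-1}\delta_0 .$$

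Let $\hat\Sigma$ be the historical sample covariance matrix, with divisor $N_O-1$. Let $\hat\delta$ be the differences of arm means that a complete follow-up would give. Conditional on these, the implemented algorithm is Algorithm 1 for an instance of Model 1 with covariance $\hat\Sigma$ and effects $\hat\delta$. The target in that instance is $\tilde\tau$. Theorem 3(i) gives
$$E\big[(\hat\tau_T-\tilde\tau)^2\mid\hat\Sigma,\hat\delta\big]\le c\big(\hat\delta^\top\hat\Sigma^{-1}\hat\delta-\hat\delta_0^\top\hat\Sigma_0^{-1}\hat\delta_0\big).$$
The vector $\hat\delta\sim N(\delta,4\Sigma/N_E)$ is independent of $\hat\Sigma$. The mean of the inverse Wishart distribution gives $E\hat\Sigma^{-1}=b_p\Sigma^{-1}$ and $E\hat\Sigma_0^{-1}=b_{p_0}\Sigma_0^{-1}$. Taking expectations proves the bound. □

**Proof of Theorem 4.** The lower bound follows from Lemma 2, Assumption 3, and (2).

For the upper bound, let $u=\omega-\Pi_0\omega$. It lies in the orthogonal sum of the spaces $\mathcal K_r=(\Pi_r-\Pi_{r-1})\mathcal K$ for $1\le r\le H$. Define a linear map $A$ on this sum by
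$$(Au)_t=\sqrt{\rho_t}\,\langle u,y_t\rangle,\qquad 0\le t\le n,$$
with block columns indexed by $r$. By (2), the largest squared norm of a corner $(A_{tr})_{t\le s<r}$ is $\Lambda(\rho)$. Corners with $s>n$ are submatrices of the corner at $n$ and can be ignored.

Theorem 1 provides a matrix $M$ with $\|A-M\|^2=\Lambda(\rho)$ such that $(Mu)_t$ depends only on $\Pi_tu$. On stopping at a date with $\rho_t>0$, report
$$\langle\Pi_0\omega,y_t\rangle+(Mu)_t/\sqrt{\rho_t}.$$
The risk is at most $\|(A-M)u\|^2\le\kappa^2\Lambda(\rho)$. □

**Proof of Theorem 5.** *Step 1: Upper bound.* This is the weighted Hardy inequality (Muckenhoupt 1972), whose short proof we include. Write $\Lambda=\max_sF_sv_s$ and $q_r=\Delta_r^2/d_r$, so that $\sum_rq_r\le\kappa^2$ by (3). Sums over $r$ omit dates with $d_r=0$.

The index has error $g_t=\sum_{r>t}\Delta_r$. Since $d_r/\sqrt{v_{r-1}}\le2(\sqrt{v_{r-1}}-\sqrt{v_r})$, the Cauchy–Schwarz inequality gives
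$$g_t^2\le\Big(\sum_{r>t}\frac{d_r}{\sqrt{v_{r-1}}}\Big)\Big(\sum_{r>t}q_r\sqrt{v_{r-1}}\Big)\le2\sqrt{v_t}\sum_{r>t}q_r\sqrt{v_{r-1}} .$$
A similar telescoping argument gives
$$\sum_{t<r}\rho_t\sqrt{v_t}\le\sqrt\Lambda\sum_{t<r,\ \rho_t>0}\frac{\rho_t}{\sqrt{F_t}}\le2\sqrt{\Lambda F_{r-1}} .$$
Combining the two bounds,
$$\sum_t\rho_tg_t^2\le4\sqrt\Lambda\sum_rq_r\sqrt{v_{r-1}F_{r-1}}\le4\Lambda\kappa^2 .$$

*Step 2: Sharpness.* In Model 1, let $\mathbf X_r=\xi_r$, $\mathcal K=\mathcal H$, and $Y=H^{-1/2}\sum_{r=1}^H\xi_r$. Then $v_t=1-t/H$. With $c=1/H$, Algorithm 1 has $P(T\le t)=1/(H-t)$ for $t<H$. Its expected duration is $H-\ell$, and its risk is at most $\kappa^2/H$.

For (i), consider
$$\omega=\frac{\kappa}{\sqrt S}\sum_{r=1}^H\big(\sqrt{H-r+1}-\sqrt{H-r}\,\big)\xi_r,\qquad S=\sum_{k=1}^H\big(\sqrt k-\sqrt{k-1}\big)^2 .$$
Then $\|\omega\|=\kappa$. Also $S\le1+\ell/4$, because the $k$th term is at most $1/(4(k-1))$ for $k\ge2$. Telescoping gives $g_t^2=\kappa^2(H-t)/(HS)$. Any index procedure that meets the duration constraint therefore has risk
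$$\frac{\kappa^2\,E[H-T]}{HS}\ge\frac{4\ell}{4+\ell}\cdot\frac{\kappa^2}{H}$$
at this $\omega$.

For (ii), a nonrandomized procedure stops at some date $t\le H-\ell$ when $\omega=0$. By Lemma 2, its worst-case risk is at least $\kappa^2v_t\ge\ell\kappa^2/H$. □

**Proof of Theorem 6.** *Step 1: Upper bound.* Take $A$ and $M$ from the proof of Theorem 4, and put $B=A-M$. Let $B^{(d)}$ retain only the blocks of $B$ with $r-t=d$.

For $d\ge1$, these blocks equal those of $A$. They vanish for $d>h$, because $\Pi_{t+h}y_t=y_t$. The risk of the index is therefore $\|Uu\|^2$, where $U=B^{(1)}+\dots+B^{(h)}$.

Consider the matrix polynomial
$$B(z)=\sum_{d\le h}z^{h-d}B^{(d)} .$$
For $|z|=1$, its $(t,r)$ block is $z^{h+t}B_{tr}z^{-r}$. Thus $B(z)$ differs from $B$ by unitary factors, and $\|B(z)\|=\|B\|$.

For real unit vectors $x$ and $x'$, the maximum principle bounds the polynomial $x^\top B(z)x'$ by $\|B\|$ on the unit disc. Its first $h$ coefficients sum to $x^\top Ux'$. Theorem 2 gives
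$$\|U\|\le G_h\|B\|=G_h\sqrt{\Lambda(\rho)},$$
which proves the upper bound.

*Step 2: Sharpness.* Let $f=\sum_ja_jz^j$ be the extremal function in Theorem 2. In Model 1, take $H=n+h$, $\mathbf X_r=\xi_r$, $\mathcal K=\mathcal H$, and
$$Y_t=\sum_{j<h}a_j\,\xi_{t+h-j}.$$
Put $\theta_r=\langle\omega,\xi_r\rangle$ for $1\le r\le H$, and $\theta_r=0$ otherwise.

Draw $T$ uniformly from $\{0,\dots,n\}$. At date $t$, report $-\sum_{j\ge h}a_j\theta_{t+h-j}$, which uses only $\theta_1,\dots,\theta_t$. The error is the coefficient of $z^{t+h}$ in $f(z)\sum_r\theta_rz^r$. Since $|f|\le1$, Parseval's identity bounds the sum of the squared errors by $\sum_r\theta_r^2\le\kappa^2$. The minimax risk is therefore at most $\kappa^2/(n+1)$.

The index reports zero at every date, because $\Pi_tY_t=0$. When $\theta_r=\kappa/\sqrt{n+h}$ for all $1\le r\le H$, every target equals $G_h\kappa/\sqrt{n+h}$. Hence every index procedure has worst-case risk at least $G_h^2\kappa^2/(n+h)$, whatever its stopping rule. □
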